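# Global phase diagram of dropout regularization in the soft committee machine

Claude

*Autonomous unpublished manuscript*

## Abstract

Dropout can prevent the hidden nodes of a two-layer network from specializing to distinct features. For online learning of a soft committee machine, Mori and Mignacco located this transition by a numerical linear stability analysis, for equal student and teacher widths and vanishing learning rate. We treat the problem globally and rigorously. We find the stability threshold $r_c$ of the activation probability in closed form for all widths, and prove that for $r\le 4/5$ no specialized state exists at any width. In wide networks the transition is governed by two further constants, which we determine exactly. Stable specialized states appear at $r_s\approx0.935$, and the global minimum of the training loss jumps to a specialized state at $r_*\approx0.946$. Random initializations nevertheless remain trapped on the unspecialized plateau up to $r_c\approx1-1/(4K)$, where $K$ is the student width. The dynamical conclusions extend to small finite learning rates, to label noise, and to stochastic gradient descent in finite dimension.

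## 1 Introduction

Dropout switches off each hidden node independently at every training step, keeping it with a probability $r$ that is typically between $0.5$ and $0.8$ [1]. On average, this adds a penalty to the loss [2]. The resulting landscape has been analyzed for linear networks [3], and condensation of nodes has been observed in nonlinear ones [4]. More recent work classifies the infinite-width limits of dropout [5] and the regularization-induced transitions to zero weights [6].

Our starting point is the work of Mori and Mignacco [7], who extended the equations of online teacher-student learning [8, 9] to dropout. Optimal schedules for these equations were studied in [10]. Ref. [7] identifies an unspecialized plateau and finds that it is linearly stable below a critical activation probability $r_c$. The threshold is computed numerically from a $4\times4$ matrix, within a four-parameter ansatz, for equal widths and vanishing learning rate. A local computation cannot tell whether specialized states exist below $r_c$, whether they have lower loss, or which initial conditions reach the plateau.

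In this paper we address these questions without an ansatz. The picture of [7] is confirmed for random initializations. In wide networks, however, the existence and optimality of specialized states are controlled by two other thresholds, which stay bounded away from $1$ while $r_c\to1$.

Related phenomena are known without dropout. Weight decay in online learning was studied in [11]. First-order specialization transitions driven by the sample size occur in Gibbs and Bayesian learning [12–14]. Şimşek et al. [15] proved that a student with one node aligns equally with all teacher nodes at every nontrivial critical point. Theorem 2 below reaches the same conclusion for any number of nodes under dropout.

Section 2 defines the model and states the results. Section 3 proves them, treating in turn the plateau, strong dropout, wide networks and the long-time dynamics. Section 4 lists what remains open. Basic properties of the equations of motion are proved in the appendix.

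## 2 Model and summary of the main results

### 2.1 Model definition

We use the model of [7]. Inputs are $x\sim\mathcal N(0,I_N)$ and labels are
$$y=\phi^*(x)+\sigma\zeta,\qquad \phi^*(x)=\sum_{n=1}^M g\big(w_n^*\cdot x/\sqrt N\big),$$
with $g=\operatorname{erf}(\cdot/\sqrt2)$, $\zeta\sim\mathcal N(0,1)$ and $w_n^*\cdot w_l^*=N\delta_{nl}$. The student has preactivations $\lambda_i=w_i\cdot x/\sqrt N$, $i\le K$. Each step $\mu$ of stochastic gradient descent (SGD) draws a fresh example and independent masks $\sigma_i\sim\operatorname{Bernoulli}(r)$, and sets
$$w_i\leftarrow w_i-\frac{\eta}{\sqrt N}\sigma_ig'(\lambda_i)\Delta\,x,\qquad \Delta=\sum_j\sigma_jg(\lambda_j)-y .$$
The generalization error is $\epsilon_g=\frac12\langle(\phi^*-r\sum_ig(\lambda_i))^2\rangle$. Throughout, $K,M\ge2$, $0<r<1$, and
$$p=1-r,\qquad \kappa=p+rK,\qquad \Lambda=(K+M)^2+\sigma^2 .$$

The order parameters are $R_{in}=w_i\cdot w_n^*/N$ and $Q_{ij}=w_i\cdot w_j/N$. A *state* is a pair $X=(R,\Omega)$ with $\Omega=Q-RR^\top\succeq0$. It is *unspecialized* if $R_{in}$ does not depend on $n$, and *specialized* otherwise.

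We represent a state by vectors $w_i\in\mathbb R^{M+K}$ with Gram matrix $Q$ and teacher vectors $\mathbf e_1,\dots,\mathbf e_M$. Put $\mathbf 1=\sum_{n\le M}\mathbf e_n$ and
$$s_i=(1+Q_{ii})^{-1/2},\qquad u_i=s_iw_i,\qquad S=\operatorname{diag}(s_i),\qquad U=SR=(u_{in}).$$
Thus $|u_i|<1$. For matrices, $|\cdot|$ is the Frobenius norm.

Let $\tau=1/\sqrt2$ and $A=\arcsin$. Write $A'(z)=\sum_kc_kz^{k-1}$, where sums over $k$ always run over odd integers and $c_1=1>c_3=\frac12>c_5>\dots>0$. We use the functions
$$\tilde A(z)=A(z)-z,\qquad \psi=A'-1,\qquad \chi(z)=z\psi(z),\qquad f(x)=x^2A'(x^2),$$
$$h(x)=\tau A'(\tau x)=(2-x^2)^{-1/2},\qquad \tilde h=h-\tau .$$
On vectors, $h$ and $\tilde h$ act on each of the $M$ teacher coordinates.

The training loss, averaged over data and masks, is $(r/\pi)F$ plus a constant, where
$$F=\frac{|\beta|^2}{r}+\mathcal E,\qquad \beta=\tau\mathbf 1-r\sum_iu_i,$$
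$$\mathcal E=p\sum_iA(|u_i|^2)+r\sum_{i,j}\tilde A(u_i\cdot u_j)-2\sum_{i,n}\tilde A(\tau u_{in}).\tag{1}$$
The generalization error is given by
$$\pi\epsilon_g=r\Big[F-p\sum_iA(|u_i|^2)\Big]+M\tilde A(\tfrac12).\tag{2}$$
Let $D_i=A'(|u_i|^2)$ and $G_{ij}=pD_i\delta_{ij}+rA'(u_i\cdot u_j)$. Since $c_k>0$, we have $G\succeq p\operatorname{diag}(D_i)$. Half the gradient of $F$ in $u_i$ is
$$H_i=\sum_jG_{ij}u_j-h(u_i)=pD_iu_i+r\sum_j\psi(u_i\cdot u_j)u_j-\tilde h(u_i)-\beta.\tag{3}$$

Put $\theta_i=u_i\cdot H_i$ and $\Gamma=S(G-\operatorname{diag}\theta_i)S$. With $\alpha=\mu/N$ and $t=2r\eta\alpha/\pi$, the $N\to\infty$ equations of [7] read
$$\dot R=-\Gamma R+S\,h(U),\qquad \dot\Omega=-\Gamma\Omega-\Omega\Gamma+\eta\,\Xi,\tag{4}$$
where $\Xi_{ij}=\frac{\pi}{2r}\langle\sigma_i\sigma_jg'(\lambda_i)g'(\lambda_j)\Delta^2\rangle$. These formulas are derived in the appendix.

The small-learning-rate regime of [7] is (4) with $\eta=0$, and we call its fixed points *critical points*. They are the states with $\Omega=0$ and all $H_i=0$ (Lemma 5), so we identify them with matrices $U$. The *plateau* is the unique critical point at which all $u_{in}$ are equal.

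### 2.2 Summary of the main results

**Onset of specialization.** The local threshold solves a quartic equation in $r$.

**Theorem 1.** *The equation*
$$4p\kappa^3+4M^2p^2=(\kappa+p)^2\tag{5}$$
*has exactly one root $r_c(K,M)\in(0,1)$. The plateau is a nondegenerate local minimum of $F$ for $r<r_c$, and its Hessian has a negative eigenvalue for $r>r_c$. Uniformly in $M\le K$, $r_c=1-\frac1{4K}+O(K^{-2})$.*

For example, $r_c(2,2)\approx0.857$.

**Strong dropout.** In the customary range of $r$, specialization is impossible at every width.

**Theorem 2.** *For all $K,M$, if $\eta\ge0$ and $r+\eta\Lambda/2\le4/5$, then every fixed point of (4) is unspecialized. Every unspecialized state has*
$$\epsilon_g\ge\frac M6-\frac{M^2}{\pi}\arcsin\frac1{2M}.$$

**Wide networks.** Define
$$P(a)=\frac{\tilde h(a)}a-\psi(a^2),\qquad p_s=\max_{0<a\le\tau}P(a),\qquad p_*=\max_{0<a\le\tau}\frac{2\tilde A(\tau a)-\tilde A(a^2)}{a^2},$$
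and $r_s=1-p_s$, $r_*=1-p_*$. Numerically, $p_s\approx0.065$ and $p_*\approx0.054$. For $p<p_s$, let $a$ be the larger root of $P(a)=p$ in $(0,\tau)$, and let
$$\Upsilon=\frac r\pi\big[2\tilde A(\tau a)-r\tilde A(a^2)\big]>0 .$$
The following is our main result.

**Theorem 3.** *Fix $r$. For all $K\ge K_0(r)$ and all $M\le K$, with error terms uniform in $M$:*

*(a) If $\frac12\le r<r_s$, the plateau is the only critical point. Moreover, for every $r<r_s$, only finitely many pairs $(K,M)$, including those with $M>K$, admit a specialized critical point.*

*(b) If $r>r_s$, every one-to-one matching of $J\ge1$ student nodes with $J$ teacher nodes gives a nondegenerate local minimum of $F$. Up to $O(K^{-1/2})$, it has $u_{in}=a$ on matched pairs, $u_{in}=0$ on all other pairs, and*
$$\frac{\epsilon_g}M=\frac{\pi-3}{6\pi}-\frac JM\Upsilon .$$

*(c) If $\frac12\le r<r_*$, the plateau is the unique global minimizer of $F$.*

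*(d) If $r>r_*$, every global minimizer is specialized and has $\epsilon_g/M=\frac{\pi-3}{6\pi}-\Upsilon+o(1)$ as $K\to\infty$. For each $\delta>0$, all but $O(M/K)$ of its columns are within $\delta$ of a vector whose only nonzero entry is $a$.*

Both constants are therefore sharp, and neither depends on $M/K$. The transition at $r_*$ is first order: $\epsilon_g/M$ drops from $\frac{\pi-3}{6\pi}\approx0.0075$ to about $0.0018$. For fixed $r$ and large $K$ the phase diagram is as follows.

| Range | Plateau | Specialized states |
|---|---|---|
| $\frac12\le r<r_s$ | only critical point | none |
| $r_s<r<r_*$ | global minimum | metastable |
| $r_*<r<1$ | metastable, since $r_c\to1$ | globally optimal |

**Long-time behavior.** These landscape results determine the fate of training.

**Theorem 4.** *Fix $K,M,r,\sigma$. There is $\eta_0>0$ such that the following hold for $0\le\eta<\eta_0$.*

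*(a) The plateau continues to a fixed point $X_\eta$ of (4), which is linearly stable if $r<r_c$ and linearly unstable if $r>r_c$. If $r<r_c$, its basin contains every initial condition $R=0$, $Q=q_0I$.*

*(b) If $r<4/5$, then $R_{in}-R_{il}\to0$ exponentially for all $i,n,l$, from every initial condition.*

*(c) In the setting of Theorem 3(a) with $r\ge\frac12$, $X_\eta$ attracts every initial condition. The minima in Theorem 3(b) continue to linearly stable fixed points.*

*(d) Let $\eta,\delta>0$, and start SGD in a compact subset of the basin of one of these stable fixed points. There are $\alpha_0,c>0$ such that, for large $N$ and with probability at least $1-e^{-cN}$, the state is within $\delta$ of that point for all $\alpha_0N\le\mu\le e^{cN}$. For $r<4/5$, the same holds for any compact set of initial states, with the fixed point replaced by the set of unspecialized states.*

In particular, for $r<r_c$, SGD with i.i.d. Gaussian initial weights is trapped on the plateau for an exponentially long time, even when the global minimum is specialized. Also, the rate $r=11/12$, found in [7] to be optimal on the plateau of a very wide student, lies below $r_s$. At that rate and small $\eta$, a wide student ends on the plateau even if it is initialized at the teacher.

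## 3 Results

### 3.1 Onset of specialization

*Proof of Theorem 1.* If all $u_{in}=\rho$, then $H_i=0$ reads $\kappa\rho A'(q)=h(\rho)$, with $q=M\rho^2$. Equivalently, $\rho>0$ and
$$\kappa^2\rho^2(2-\rho^2)+M^2\rho^4=1.\tag{6}$$
The left side increases on $[0,1]$, so there is exactly one solution, and it has $q<1$. It agrees with the plateau of [7].

Let $u=\rho\mathbf 1$. Linearizing (3), half the Hessian of $F$ in the direction $(\xi_i)$ is
$$\big[pA'(q)-h'(\rho)\big]\sum_i|\xi_i|^2+rA'(q)\Big|\sum_i\xi_i\Big|^2+A''(q)\Big[(2p+rK)\sum_i(u\cdot\xi_i)^2+r\Big(\sum_iu\cdot\xi_i\Big)^2\Big].$$
The last two terms are nonnegative. They vanish when $\sum_i\xi_i=0$ and all $u\cdot\xi_i=0$, a subspace of dimension $(K-1)(M-1)$. The least eigenvalue is therefore
$$pA'(q)-h'(\rho)=h(\rho)\Big[\frac p{\kappa\rho}-\frac{\rho}{2-\rho^2}\Big].$$
It has the sign of $2p/(\kappa+p)-\rho^2$. Substitute $2p/(\kappa+p)\le1$ for $\rho^2$ in the left side of (6). By monotonicity, the sign is that of $4p\kappa^3+4M^2p^2-(\kappa+p)^2$. After division by $\kappa^2$, this is
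$$\Pi(p)=4p\kappa+(4M^2-1)y^2-2y-1,\qquad y=p/\kappa\le1 .$$

We have $\Pi(0)=-1$. On $[0,\frac12]$, $(p\kappa)'\ge1$ and $0<y'=K/\kappa^2\le1$, so $\Pi'>0$. On $[\frac12,1]$, concavity gives $p\kappa\ge\frac34$, so $\Pi>0$. Hence the root is unique and has $p<\frac12$.

At the root, $4p\kappa\le3$. Thus $p=O(1/K)$, $\kappa=K+O(1)$ and $y=O(K^{-2})$. For $M\le K$ this gives $4p\kappa=1+O(K^{-2})$, and the expansion follows. ∎

### 3.2 Absence of specialization under strong dropout

Write $h[x,y]=(h(x)-h(y))/(x-y)$, with $h[x,x]=h'(x)$.

**Lemma 1.** *If $x^2+y^2<1$, then $h[x,y]\le\frac15A'(x^2+y^2)$, with strict inequality if $x\ne y$.*

*Proof.* Let $x^2+y^2=2s$, $v=xy\in[-s,s]$ and $B=(2-x^2)(2-y^2)=4-4s+v^2>2$. Then
$$h[x,y]^2=\frac{s+v}{B\,(2-s+\sqrt B)} .$$
For $v>-s$, the logarithmic derivative in $v$ is at least $\frac1{2s}-\frac{3|v|}B>1-\frac34$. So the maximum is attained only at $v=s$, that is at $x=y$, where it equals $s/(2-s)^3$. This is at most $1/(25(1-4s^2))$, because
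$$(2-s)^3-25s(1-4s^2)=(3s-1)^2(11s+8)\ge0.\qquad∎$$

*Proof of Theorem 2.* Let $x,y$ be columns $n,l$ of $U$, and let $d=R_{\cdot n}-R_{\cdot l}$. By (4) and Lemma 1,
$$\dot d=-SLS\,d,\qquad L=G-\operatorname{diag}\big(\theta_i+h[x_i,y_i]\big)\succeq\operatorname{diag}\big((p-\tfrac15)D_i-\theta_i\big).\tag{7}$$
At a fixed point, Lemma 5(i) gives $\theta_i\le\eta\Lambda D_i/2$, so the right side is positive semidefinite. If $d\neq0$, the strict inequality in Lemma 1 gives $d^\top SLSd>0$, contradicting $\dot d=0$.

For the error bound, let $T_k=\sum_iu_i^{\otimes k}$ and $T_k^*=\tau^k\sum_n\mathbf e_n^{\otimes k}$. Then
$$\pi\epsilon_g=\sum_k\frac{c_k}k\,\|rT_k-T_k^*\|^2 .$$
In an unspecialized state, all $u_i$ lie in the span $\mathcal V$ of $\mathbf 1$ and the orthogonal complement of the teacher space. The projection of $T_k^*$ on $\mathcal V^{\otimes k}$ has squared norm $M^2(2M)^{-k}$. Hence $\pi\epsilon_g\ge MA(\frac12)-M^2A(\frac1{2M})$. ∎

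### 3.3 Reduction to a single node

The sharp constants come from two steps. We first decouple the teacher nodes, and then merge all the student nodes into one.

We begin with the shape of $P=\sum_{k\ge3}c_k(\tau^ka^{k-2}-a^{2k-2})$. We have
$$a^{-3}P'(a)=\sum_{k\ge3}c_k(k-2)\tau^ka^{k-6}-\sum_{k\ge3}c_k(2k-2)a^{2k-6}.$$
The second sum increases with $a$. On $(0,\tau]$, the first has derivative at most
$$-\frac3{2\tau}+c_7\tau^7\sum_{j\ge0}(2j+5)(2j+1)4^{-j}<-2+1 .$$
Since $P(0^+)=P(\tau)=0$ and $P'(0^+)>0$, $P'$ changes sign exactly once. Thus, for $p<p_s$, the larger root $a$ of $P=p$ has $P'(a)<0$. Direct evaluation gives $p_s\ge P(0.47)>0.065$.

The energy of one node aligned with one teacher is
$$E_1(b)=pb^2+\tilde A(b^2)-2\tilde A(\tau b),\qquad E_1'(b)=2b\,(p-P(b)).$$
Hence $p_*$ is a weighted average of $P$, and $0<p_*<p_s$. For $p>p_*$, $E_1(b)\ge(p-p_*)b^2$ on $[0,\tau]$. For $p<p_*$, the unique minimizer of $E_1$ on $[0,\tau]$ is $a$.

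For a finite vector $x$ with entries in $(-1,1)$, set
$$m_k=\sum_ix_i^k,\qquad b=\Big(\sum_{x_i>0}x_i^3\Big)^{1/3}.$$
For $\varphi(x)=f(x)$ and $\varphi(x)=A(x^2)$, the ratio $\varphi(x)/x^3$ is strictly decreasing on $(0,\tau]$. Indeed, $x^2(1-x^4)$ increases there, and $2zA'(z)<3A(z)$ for $0<z\le\frac12$. Consequently,
$$m_k\le b^k\quad(k\ge3),\qquad \sum_i\varphi(x_i)\ge\varphi(b')\quad\text{for }0\le b'\le\min(b,\tau).\tag{8}$$
The second inequality is immediate if some $x_i\ge b'$. Otherwise, sum $\varphi(x_i)\ge x_i^3\varphi(b')/b'^3$ over the positive entries.

**Lemma 2.** *Let $p_s<p\le\frac12$ and $\nu=(p-p_s)/2$. For any finite family $V=(v_i)$ in the open unit ball of $\mathbb R^M$,*
$$\mathcal W(V):=p\sum_if(|v_i|)+r\sum_{i,j}\chi(v_i\cdot v_j)-\sum_iv_i\cdot\tilde h(v_i)\ \ge\ \nu|V|^2 .$$

*Proof.* Keeping only the diagonal entries of a tensor gives
$$\sum_{i,j}(v_i\cdot v_j)^k=\Big\|\sum_iv_i^{\otimes k}\Big\|^2\ge\sum_n\Big(\sum_iv_{in}^k\Big)^2.\tag{9}$$
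Also, $f(|v|)\ge\sum_nf(v_n)$ and $f(x)\ge x^2$. It therefore suffices to prove, for each column $x$, that
$$W:=(p-\nu)\sum_if(x_i)+\sum_{k\ge3}c_k\big(rm_k^2-\tau^km_k\big)\ge0 .$$

Let $b_0=2^{-5/6}$. If $b\le b_0$, then $m_k\le b^k\le\tau^k/2$, and $m\mapsto rm^2-\tau^km$ is decreasing in this range. By (8),
$$W\ge(p-\nu)f(b)+r\chi(b^2)-b\tilde h(b)=b^2\big[p-P(b)-\nu A'(b^2)\big]\ge0,$$
since $A'(b^2)\le2$.

If $b>b_0$, use (8) with $b'=b_0$ and minimize each quadratic separately:
$$W\ge\frac{p+p_s}2f(b_0)-\frac{3^{-1/2}-1/2}{4r}.$$
Here $f(b_0)=(2^{10/3}-1)^{-1/2}>0.33$ and $3^{-1/2}-\frac12<0.078$. On $[0.065,\frac12]$ we have $(1-p)(p+0.065)>0.12$. Hence $4rW>0.0792-0.078>0$. ∎

The same argument applies to the energy. Define
$$E(x)=p\sum_iA(x_i^2)+\sum_{k\ge3}\frac{c_k}k\big(rm_k^2-2\tau^km_k\big).$$
If $x^1,\dots,x^M$ are the columns of $U$ and $\Omega=0$, then (9) gives
$$\mathcal E(U)\ge\sum_nE(x^n)+p\,\mathcal D,\qquad \mathcal D=\sum_i\Big[A(|u_i|^2)-\sum_nA(u_{in}^2)\Big]\ge0.\tag{10}$$

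**Lemma 3.** *If $p_*<p\le\frac12$, there is $c>0$ with $E(x)\ge c|x|^2$. If $p<p_*$, then $E(x)\ge E_1(a)$, and $E(x)\to E_1(a)$ forces the distance from $x$ to the vectors with a single nonzero entry $a$ to tend to zero. Both statements are uniform in the length of $x$.*

*Proof.* Let $E_{\min}=\min_{[0,\tau]}E_1$ and $\Sigma=\sum_iA(x_i^2)$. If $b\le\tau$, each quadratic in $E$ is decreasing up to $m_k=b^k$, so
$$E(x)\ge E_1(b)+p\,[\Sigma-A(b^2)].\tag{11}$$
If $b>\tau$, minimizing each quadratic gives
$$E(x)\ge p\Sigma-\frac{\tilde A(\frac12)}r=E_1(\tau)-\frac{p^2\tilde A(\frac12)}r+p\,[\Sigma-A(\tfrac12)].$$
Both square brackets are nonnegative by (8).

Since $\tilde h(z)/z$ increases and $P(\tau)=0$, we have $P(z)\le\psi(\frac12)-\psi(z^2)\le2(\tau-z)$ on $(0,\tau]$. Integrating $E_1'$ over $[\tau-p/4,\tau]$ gives $E_1(\tau)\ge E_{\min}+p^2/8$. As $\tilde A(\frac12)/r<\frac1{16}$, for $b>\tau$ we obtain
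$$E(x)\ge E_{\min}+p^2/16+p\,[\Sigma-A(\tfrac12)].\tag{12}$$

For $p>p_*$, we have $E_{\min}=0$ and $E_1(b)\ge\frac12(p-p_*)A(b^2)$. So (11) and (12) give $E\ge c\Sigma\ge c|x|^2$.

For $p<p_*$, they give $E\ge E_1(a)$, and $E\to E_1(a)$ forces $b\to a$ and $\Sigma\to A(a^2)$. With $z=\max_ix_i\le b$, we have $\Sigma\ge b^3A(z^2)/z^3$. Strict monotonicity of this ratio forces $z\to a$. The other entries then tend to zero in Euclidean norm. ∎

### 3.4 Wide networks

We now prove Theorem 3. Constants depend only on $r$ and on the bound $B$ below.

**Lemma 4.** *Let $B>0$.*

*(i) There is $\delta_B>0$ such that a critical point with $|U|^2\le B$ and $\max_i|u_i|\le\delta_B$ is the plateau.*

*(ii) If $p_s<p\le\frac12$ and $K$ is large enough, then for every $M$ a critical point with $\sum_if(|u_i|)\le B$ is the plateau.*

*Proof.* (i) Every $u_i$ is a zero of the same map
$$u\mapsto pA'(|u|^2)u+r\sum_jA'(u\cdot u_j)u_j-h(u).$$
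Its Jacobian is symmetric, and is at least $(p-C(1+B)|u|)I$ for $|u|\le\frac12$. The map is thus injective on a small ball, so all $u_i$ equal one vector $u$. Then $\kappa A'(|u|^2)\,u_n\sqrt{2-u_n^2}=1$ for all $n$, so all $u_n$ are equal.

(ii) The hypothesis gives $|U|^2\le B$ and keeps all $|u_i|$ away from $1$. Evaluating (3) at the shortest row gives $|\beta|\le C\min_i|u_i|\le CK^{-1/2}$. Let $\delta=K^{-1/4}$ and $I=\{i:|u_i|>\delta\}$. Then
$$0=\sum_{i\in I}u_i\cdot H_i=\mathcal W(U_I)+r\sum_{i\in I,\,j\notin I}\chi(u_i\cdot u_j)-\beta\cdot\sum_{i\in I}u_i .$$
The last two terms are $O(K^{-1/4})$, because $\sum_{j\notin I}|u_j|^3\le B\delta$ and $\sum_{i\in I}|u_i|\le B/\delta$. By Lemma 2, $\max_i|u_i|=O(K^{-1/8})$, and (i) applies. ∎

#### 3.4.1 Uniqueness: proof of Theorem 3(a)

Theorem 2 excludes specialization for $r\le\frac45$, so we may assume $p_s<p\le\frac12$ throughout.

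*Wide teachers.* At a critical point write $u_i=v_i+\bar u_i\mathbf 1$ with $v_i\perp\mathbf 1$, so that $|\bar u_i|\le M^{-1/2}$. Projecting each tensor factor onto $\mathbf 1^\perp$ gives
$$\sum_{i,j}A'(u_i\cdot u_j)\,v_i\cdot v_j=\sum_kc_k\Big\|\sum_iv_i\otimes u_i^{\otimes(k-1)}\Big\|^2\ge\sum_{i,j}\chi(v_i\cdot v_j).$$
Since $|h''|\le4$ on $[-1,1]$,
$$v_i\cdot h(u_i)=\sum_nv_{in}\big[h(\bar u_i+v_{in})-h(\bar u_i)\big]\le v_i\cdot\tilde h(v_i)+4M^{-1/2}|v_i|^2 .$$
Using also $D_i|v_i|^2\ge f(|v_i|)$ and Lemma 2, we find
$$0=\sum_iv_i\cdot H_i\ge\mathcal W(V)-4M^{-1/2}|V|^2\ge(\nu-4M^{-1/2})|V|^2 .$$
So for $M>M_0=16/\nu^2$ and any $K$, every critical point is unspecialized.

*Narrow teachers.* For $M\le M_0$, Lemma 5(iii) gives $\sum_if(|u_i|)\le M_0/(rp)$. By Lemma 4(ii), only the plateau remains once $K$ is large. This proves that only finitely many pairs admit specialization.

*Unspecialized critical points.* It remains to bound $\Phi=\sum_if(y_i)$ when $u_i=y_i\mathbf 1/\sqrt M$ and $M\le K$. Put $m_k^*=\tau^kM^{1-k/2}$ and $d_k=r\sum_iy_i^k-m_k^*$. The equations $H_i=0$ become
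$$p\,y_iA'(y_i^2)+\sum_kc_kd_k\,y_i^{k-1}=0.\tag{13}$$
Let $Y^2=\sum_{k\ge3}c_kd_k^2$ and $Z^2=d_1^2+Y^2$. Multiply (13) by $ry_i$ and sum over $i$. Since $\sum_{k\ge3}c_k(m_k^*)^2<1$, Cauchy–Schwarz gives
$$rp\,\Phi+Z^2\le\sqrt{M/2}\,|d_1|+Y.\tag{14}$$

Let $y_0=\min_i|y_i|$ and $D=A'(y_0^2)$. Equation (13) at this node shows that $\ell=(|d_1|-y_0D)_+$ satisfies $\ell^2\le(D-1)Y^2$. Adding $(D-1)\ell^2\le(D-1)d_1^2$ gives $\ell\le Z\sqrt{1-1/D}$. Insert this in (14), bound $Y$ by $Z$, and maximize over $Z$:
$$rp\,\Phi\le\sqrt M\,y_0D+\tfrac14\Big(\sqrt{\tfrac M2(1-\tfrac1D)}+1\Big)^2\le\sqrt M\,y_0D+0.15\,M\big(1-\tfrac1D\big)+\tfrac32 .$$
The last step uses $(z+1)^2\le1.2z^2+6$.

With $c=1/D$, we have $(1-c)^2/f(y_0)^2=c^2(1-c)/(1+c)\le\frac18$. Also $Mf(y_0)\le Kf(y_0)\le\Phi$. So the middle term is at most $0.054\,\Phi$, whereas $rp>0.06$. Finally, $D\le1+f(y_0)$ gives $\sqrt M\,y_0D\le\sqrt{\Phi(1+\Phi/K)}$. Therefore
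$$0.006\,\Phi\le\sqrt\Phi+\Phi/\sqrt K+\tfrac32 .$$
This bounds $\Phi$ by an absolute constant for large $K$, and Lemma 4(ii) concludes. ∎

#### 3.4.2 Specialized minima: proof of Theorem 3(b)

By symmetry, match student $i$ with teacher $i$ for $i\le J$. Put $z_i=a\mathbf e_i$ for $i\le J$ and $z_i=0$ otherwise. Define
$$\gamma_i=p+\psi(|z_i|^2),\qquad u_i^0=z_i+\frac{\beta^0}{\gamma_i},\qquad \beta^0=\frac{\tau\mathbf 1-r\sum_jz_j}{1+r\sum_j\gamma_j^{-1}} .$$
Then $\beta(U^0)=\beta^0$, and each entry of $\beta^0$ is $O(1/K)$. As $M\le K$,
$$u_i^0\cdot u_j^0=z_i\cdot z_j+O(1/K),\qquad |\tilde h(u_i^0)-\tilde h(z_i)|=O(1/K),\qquad \|U^0\|_{\rm op}=O(1).$$
The equation $P(a)=p$ says that $\gamma_iz_i=\tilde h(z_i)$. So (3) gives $|H_i(U^0)|=O(1/K)$ for each $i$, and hence $|\nabla F(U^0)|=O(K^{-1/2})$.

Next, write
$$F=\frac{|\beta|^2}r+\sum_ie(u_i)+r\sum_{i\ne j}\tilde A(u_i\cdot u_j),\qquad e(u)=p|u|^2+\tilde A(|u|^2)-2\sum_n\tilde A(\tau u_n).$$
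The first term is convex. The Hessian of $e$ at $z_i$ has eigenvalues $2\gamma_i$ and, for $i\le J$, $E_1''(a)=-2aP'(a)>0$. Near $z_i$ it is Lipschitz in operator norm, uniformly in $M$.

The second derivative of the last sum in the direction $\xi=(\xi_i)$ is
$$\sum_{i\neq j}\Big[\psi'(u_i\cdot u_j)(\xi_i\cdot u_j+u_i\cdot\xi_j)^2+2\psi(u_i\cdot u_j)\,\xi_i\cdot\xi_j\Big].$$
If $|U-U^0|\le\delta$, then $|UU^\top-U^0U^{0\top}|\le C\delta$, and so
$$\vartheta^2:=\max_i\sum_{j\ne i}(u_i\cdot u_j)^2\le C(K^{-1}+\delta^2).$$
The second derivative above is then at most $C(\vartheta\|U\|_{\rm op}^2+\vartheta^2)|\xi|^2$ in absolute value.

For a small fixed $\delta$ and large $K$, $F$ is thus strongly convex on this ball, with a constant independent of $K$ and $M$. It has a nondegenerate minimum $U$ with $|U-U^0|=O(K^{-1/2})$ and $F(U)=F(U^0)+O(1/K)$. The estimates above also give
$$F(U^0)=JE_1(a)+O(M/K),\qquad \sum_iA(|u_i|^2)=JA(a^2)+O\big(\sqrt{M/K}\big).\tag{15}$$
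The formula for $\epsilon_g$ follows from (2) and $\tilde A(\frac12)=(\pi-3)/6$. ∎

#### 3.4.3 Global minimizers: proof of Theorem 3(c) and (d)

Global minimizers exist and are critical points, by Lemma 5(iii).

(c) For any vector $v$ and any family of at most $K$ vectors $u_i$,
$$\frac1r\Big|v-r\sum_iu_i\Big|^2+p\sum_i|u_i|^2\ge\frac{p|v|^2}{r\kappa},\tag{16}$$
with equality for $K$ copies of $v/\kappa$. Take $v=\tau\mathbf 1$ and use $|\tilde A(z)|\le|z|^3$. This gives
$$\min F\le F_0+O(K^{-1/2}),\qquad F_0=\frac{pM}{2r\kappa}=O(1).$$
By (10) and Lemma 3, a minimizer therefore has $|U|^2\le C$.

Let $I=\{i:|u_i|>K^{-1/4}\}$. In (1), write $A(|u_i|^2)=|u_i|^2+\tilde A(|u_i|^2)$ for $i\notin I$. The terms $\tilde A$ that involve a row outside $I$ total $O(K^{-1/4})$. Apply (16) to these rows, with $v=\tau\mathbf 1-r\sum_{i\in I}u_i$. Since $|\sum_{i\in I}u_i|\le CK^{1/4}$, we get
$$F(U)\ge\mathcal E(U_I)+F_0-O(K^{-1/4})\ge c\,|U_I|^2+F_0-O(K^{-1/4}).$$
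So $\max_i|u_i|=O(K^{-1/8})$, and Lemma 4(i) applies.

(d) Compare (10) with (15) for $J=M$. A minimizer satisfies $F=ME_1(a)+O(M/K)$ and
$$\sum_n\big[E(x^n)-E_1(a)\big]+p\,\mathcal D=O(M/K),$$
where all terms are nonnegative. Lemma 3 gives the statement about columns.

For the exceptional columns, $p\sum_iA(u_{in}^2)\le E(x^n)+1$, and these bounds sum to $O(M/K)$. Letting $K\to\infty$ and then $\delta\to0$ shows that $\sum_iA(|u_i|^2)=M(A(a^2)+o(1))$. Then (2) gives $\epsilon_g$.

Finally, if all columns were equal, some row would have all its entries close to $a$. This would force $M=O(1)$ and keep $\mathcal D$ bounded away from zero, contradicting $\mathcal D=O(M/K)$. ∎

### 3.5 Long-time behavior

We prove Theorem 4 with standard tools of stochastic approximation; compare [16], and [9, 17] for the finite-time limit. Let $\mathcal C$ be the set of critical points and $\mathcal K$ the absorbing set of Lemma 5. The union $\mathcal A$ of the solutions that stay in $\mathcal K$ for all $t\in\mathbb R$ is compact, and it attracts bounded sets uniformly.

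*Step 1: given $\delta>0$, for small $\eta$ every solution in $\mathcal K$ is within $\delta$ of $\mathcal C$ for all large $|t|$.* On $\mathcal K$,
$$\dot F=-2\sum_is_i^2|H_i-\theta_iu_i|^2+O(\eta),$$
and the sum vanishes only on $\mathcal C$. The speed is bounded. So there are $t_0,\omega>0$ such that, for all small $\eta$, $F$ drops by at least $\omega$ during $[t,t+t_0]$ whenever $\operatorname{dist}(X(t),\mathcal C)\ge\delta$.

By Sard's theorem for $R\mapsto F(R,0)$, the set $F(\mathcal C)$ has measure zero. Choose finitely many levels outside it, meeting every interval of length $\omega$ in the range of $F$ on $\mathcal K$. For small $\eta$, $\dot F<0$ on these levels, so a solution meets each of them at most once. The times with $\operatorname{dist}(X(t),\mathcal C)\ge\delta$ therefore form a bounded set.

*Step 2: linear stability.* At a critical point, the Jacobian of (4) at $\eta=0$ is block triangular. The $\Omega$ block is $\Omega\mapsto-\Gamma\Omega-\Omega\Gamma$, which is stable because $\Gamma=SGS\succ0$. The $R$ block is congruent to minus the Hessian of $F$ in $U$.

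So a nondegenerate local minimum continues to a linearly stable fixed point for small $\eta$. In a neighborhood independent of $\eta$, a fixed quadratic distance to this point decays exponentially. The point has $\Omega\succeq0$, since it attracts states of that closed invariant set.

States that are symmetric under all permutations of students and of teachers form an invariant set. Within it, the plateau is the only critical point, and it is linearly stable for every $r$, because the left side of (6) has positive derivative. This defines $X_\eta$. Its stability in the full space follows from Theorem 1 by continuity.

*Step 3: attraction.* By Step 1, a symmetric solution, such as the one from $R=0$, $Q=q_0I$, eventually stays close to the plateau. By Step 2 it converges to $X_\eta$ if $r<r_c$. This proves (a). If the plateau is the only critical point and $r<r_c$, the same argument applies to every solution. This proves (c), since $r_c\to1$ in the setting of Theorem 3.

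If $r<\frac45$, the matrix $SLS$ in (7) is uniformly positive definite near $\mathcal C$, because $\theta_i=0$ on $\mathcal C$. Step 1 then gives (b). Along a solution in $\mathcal A$, the vector $d$ in (7) is bounded and decays exponentially at all sufficiently negative times, so it vanishes identically. Hence $\mathcal A$ consists of unspecialized states.

*Step 4: finite $N$.* Let $\xi_i=\sigma_ig'(\lambda_i)\Delta$ and $\lambda_n^*=w_n^*\cdot x/\sqrt N$. One SGD step changes $NR_{in}$ by $-\eta\xi_i\lambda_n^*$, and changes $NQ_{ij}$ by
$$-\eta(\xi_i\lambda_j+\xi_j\lambda_i)+\eta^2\xi_i\xi_j|x|^2/N .$$
Truncate $|x|^2/N$ at $2$. Over $O(N)$ steps this changes nothing, except with probability $e^{-cN}$.

We have $|\xi_i|\le C(1+|\zeta|)$. While the state remains in a compact set, the truncated increments are therefore uniformly subexponential, and their conditional means give the ODE up to $O(N^{-1/2})$. Apply Bernstein's inequality for martingales and Gronwall's lemma, up to the exit time from a compact neighborhood of the ODE solutions. This shows that SGD follows the ODE within $\delta/2$ on any fixed interval of $\alpha$, except with probability $e^{-cN}$, uniformly over compact sets of initial states.

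Let the target be the stable fixed point in question, or $\mathcal A$ when $r<\frac45$. We may assume that its closed $\delta$-neighborhood lies in its basin. Choose $T$ such that solutions starting in this neighborhood, or in the given compact set, are within $\delta/2$ of the target for all $\alpha\ge T$. Apply the previous estimate successively on the windows $[jT,(j+2)T]$, $0\le j\le e^{cN/2}$. A union bound proves (d), with a smaller $c$. ∎

Gaussian initial weights of variance $q_0$ give a state arbitrarily close to $R=0$, $Q=q_0I$, except with exponentially small probability. Basins are open, so (d) covers this initialization.

## 4 Conclusions

In wide networks the specialization transition under dropout involves three thresholds. Specialized states exist above $r_s$ and are optimal above $r_*$, while the plateau loses stability only at $r_c\approx1-1/(4K)$. Any fixed amount of dropout therefore traps a sufficiently wide, randomly initialized student at small learning rate. Less than about $6.5\%$ dropout is compatible with keeping features that were already learned, and more than that destroys them.

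Several questions remain open. For $r>r_c$ we prove that the plateau is unstable, but we do not identify where a random initialization ends. We do not claim that $4/5$ is the best constant valid for all widths. The bounds $K_0$ and $\eta_0$ are not optimized, and large learning rates may produce further phases.

## Appendix A. Equations for the training dynamics

The arcsine formula of [8] reads $\langle g(\lambda_i)g(\lambda_j)\rangle=\frac2\pi A(u_i\cdot u_j)$, and teacher node $n$ corresponds to the vector $\tau\mathbf e_n$. Averaging over the masks gives
$$\frac\pi2\langle\Delta^2\rangle=r^2\sum_{i,j}A(u_i\cdot u_j)+rp\sum_iA(|u_i|^2)-2r\sum_{i,n}A(\tau u_{in})+MA(\tfrac12)+\frac{\pi\sigma^2}2 .$$
Separating the linear part of $A$ gives (1). Omitting the terms in $rp$ and $\sigma^2$ gives (2).

The terms linear in $\eta$ in Step 4 describe the gradient flow of this loss. Since $\partial u_i/\partial w_i=s_i(I-u_iu_i^\top)$, that flow is $\dot w_i=-s_i(H_i-\theta_iu_i)$. The quadratic term adds $\eta\Xi$ to $\dot Q$, which gives (4). The closed forms in [7] show that the coefficients are smooth in a neighborhood of the state space. The condition $\Omega\succeq0$ is preserved because $\Xi\succeq0$.

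**Lemma 5.**

*(i) $\dot Q_{ii}=-2s_i^2\theta_i+\eta\Xi_{ii}$, with $0\le\Xi_{ii}\le\Lambda s_i^2D_i$.*

*(ii) There is a compact forward-invariant set $\mathcal K$, the same for all $0\le\eta\le p/\Lambda$, that absorbs every bounded set of states.*

*(iii) The critical points are the states with $\Omega=0$ and all $H_i=0$. They satisfy $\sum_if(|u_i|)\le M/(rp)$. The infimum of $F$ is attained, and only at critical points.*

*Proof.* (i) The identity follows from $1-|u_i|^2=s_i^2$. For the bound, $\langle\Delta^2\rangle_\zeta\le\Lambda$ and
$$\langle g'(\lambda_i)^2\rangle=\frac2\pi(1+2Q_{ii})^{-1/2}=\frac2\pi s_i^2D_i .$$

(ii) With the tensors of Section 3.2, $\sum_kc_k\|T_k^*\|^2=M/\sqrt3$. Completing squares gives
$$\sum_i\theta_i=p\sum_if(|u_i|)+\sum_kc_k\big(r\|T_k\|^2-\langle T_k,T_k^*\rangle\big)\ge p\sum_if(|u_i|)-\frac Mr.\tag{17}$$
Since $f(|u_i|)\ge D_i-1$, part (i) yields
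$$\frac{d}{dt}\,\frac14\sum_i(1+Q_{ii})^2\le-\frac p2\sum_iD_i+pK+\frac Mr .$$
As $D_i=(1+Q_{ii})/\sqrt{1+2Q_{ii}}$ diverges with $Q_{ii}$, the right side is below $-1$ outside a compact set. A large sublevel set of $\sum_i(1+Q_{ii})^2$ serves as $\mathcal K$.

(iii) At a fixed point with $\eta=0$, part (i) gives $\theta_i=0$, so $\Gamma=SGS\succ0$. Then $\operatorname{tr}\Gamma\Omega=0$ forces $\Omega=0$, and $\dot R=0$ forces $H_i=0$. The converse is immediate, and the bound follows from (17). Every trajectory at $\eta=0$ is bounded, strictly decreases $F$ off the compact set $\mathcal C$, and accumulates on $\mathcal C$. The last assertion follows. ∎
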